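# HUB-SGD: Additive Sparsification and Network Costs over Oblivious Time-Varying Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for compressed gossip methods multiply a compression factor by a network factor. On a fixed graph, pipelining along a spanning tree removes this product. We show that it can also be removed when the graph changes at every iteration and no agent knows the next graph. We assume undirected graphs of bounded degree, chosen independently of the algorithm's randomness. Each of $N$ agents broadcasts $O(c)$ numbers per iteration, where $c=\delta n$ is at least logarithmic and $n$ is the model dimension. The method chooses which coordinates to send.

If every mixing matrix has spectral gap at least $\Delta$, our method averages the agents' vectors to high accuracy in
$$\widetilde O\big(\delta^{-1}+\Delta^{-1}+(\delta\Delta)^{-2/3}\big)\le\widetilde O(\delta^{-1}+\Delta^{-2})$$
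iterations. Blockwise gossip takes $\widetilde O(1/(\delta\Delta))$. If the graphs are only jointly connected over windows of length $B$, the method returns the exact average with high probability in $\widetilde O(B/\delta+B^2N^2)$ iterations. For $\delta\le1/(BN^2)$, this is worst-case optimal among linear schemes up to logarithms. For smooth heterogeneous objectives with bounded gradient noise, the spectral bound gives linear speedup after a transient time $\widetilde O(N(\delta^{-2}+\Delta^{-4}))$. Under the Polyak–Łojasiewicz condition, the transient time is $\widetilde O(\delta^{-1}+\Delta^{-2})$.

## 1 Introduction

### 1.1 Problem setup

A network of $N\ge2$ agents seeks to solve
$$\min_{x\in\mathbb R^n}f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where only agent $i$ can sample gradients of $f_i$. In one iteration, an agent may draw one stochastic gradient and broadcast one short message to its current neighbors. Up to a constant factor, the message holds as many numbers as a Top-$c$ sparsified vector. We write $\delta=c/n\le1$.

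Alghunaim and Yuan [1] recently analyzed CED-EF, a compressed form of exact diffusion. On a fixed graph with spectral gap $\Delta$, its deterministic rate contains the factor $1/(\delta\Delta^2)$. A bound of this product form cannot certify a saving in communication, because shortening the messages lengthens the run in the same proportion. Their experiments nevertheless show savings. This raises the question of whether a poor network and a small bandwidth must compound each other.

We study this question on time-varying graphs, where routes cannot be planned and an agent may not meet the same neighbor again for a long time.

### 1.2 Related work

Choco-SGD [2], MoTEF [3] and CED-EF [1] work with arbitrary contractive compressors on a fixed graph. Their bounds all have product form. For that class of compressors a product is unavoidable; see [4] for the online setting and Proposition 1(b) below.

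If the algorithm may choose the coordinates and the graph is fixed, pipelined all-reduce is bandwidth-optimal [5]. Tyurin [6] obtains near-optimal optimization methods for fixed graphs with general bandwidths by packing Steiner trees. These constructions need persistent edges.

On time-varying graphs, uncompressed gossip averages in $\widetilde O(1/\Delta)$ iterations, or $\widetilde O(BN^2)$ under joint connectivity [7]. The factor $1/\Delta$ is worst-case optimal for optimization [8, 9]. Running gossip on one block of coordinates at a time multiplies these bounds by $1/\delta$. Network coding pipelines the *dissemination* of packets in dynamic networks [10], but computing an average by disseminating all inputs takes order $N/\delta$ iterations. We know of no earlier averaging method for such networks in which $1/\delta$ is multiplied only by logarithms.

Several of our ingredients are known.

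- The rule for the scalar counters is the load-balancing rule of Aiello, Awerbuch, Maggs and Rao [11]. Exponential potentials were used to analyze it in [12], and related rules give routing and anycast in adversarial networks [13, 14].
- Push-sum is due to Kempe, Dobra and Gehrke [15].
- Aggregating at randomly ranked roots and then gossiping among them appears in [16].
- The outer loop is mini-batch SGD with accurate averaging, as in [17, 18].

Our contribution is to obtain pipelined *summation* from these ingredients without persistent edges.

### 1.3 Contributions

The following statements assume bounded degree, an oblivious undirected graph sequence, and at least logarithmic $c$.

1. **Algorithm.** We introduce Hub Averaging. Coordinates travel separately to randomly selected hubs, and it does not matter which hub receives which coordinate. One integer counter per agent therefore suffices to route them all.
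2. **Additive averaging time.** We prove the two averaging bounds stated in the abstract. Up to logarithms, sparsification causes no slowdown relative to the uncompressed gossip bound when $\delta\ge\sqrt\Delta$. The spectral gap has no effect on the bound when $\delta\le\Delta^2$.
3. **Nonconvex and PŁ convergence.** For smooth objectives with bounded noise and arbitrary heterogeneity, we obtain the transient times in Table 1.
4. **Limits.** The term $B/\delta$ is necessary for linear schemes. An additive bound is impossible for arbitrary contractive compressors.

## 2 Proposed algorithm

### 2.1 Network and messages

The graph at iteration $t$ is $G_t$, and its degrees are at most $d$. The union of any $B$ consecutive graphs is connected. Agents know the global parameters, the iteration number, their own index and their current neighbors.

A *record* consists of a coordinate index and a pair $(s,w)$ of real numbers. A message contains one integer and at most $c$ records, each with an addressee.

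Agent $i$ has an input $z_i\in\mathbb R^n$ and one *register* per coordinate $\ell$, initially $(z_{i,\ell},1)$. Adding a record to a register means adding the two pairs. The final output in each coordinate is $s/w$, or the agent's own input if $w=0$.

Fix an integer $\Lambda$, specified in Theorem 1, and put
$$q=50\Lambda,\qquad \varphi=\frac c{6d},\qquad a_j=\min\{N-1,\Lambda2^j\},\qquad H_j=\big\lceil18(a_j+q)dB\ln(33N)\big\rceil.$$
A *window* is $B$ iterations, and an *epoch* is $8q$ windows.

### 2.2 Transport rule

Each agent $u$ keeps a nonnegative integer $h_u$, called its *stock*. The stock is only a counter.

In each iteration, if $h_u\ge2d$, every travelling record at $u$ independently nominates at most one current neighbor, each with probability $1/h_u$. Agent $u$ broadcasts $h_u$ and the nominating records. Then, simultaneously on all edges:

> If $h_u\ge h_v+2d$, one unit of stock moves from $u$ to $v$, together with the records at $u$ that nominated $v$.

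All other records stay. Both endpoints can test the condition, so no handshake is needed. If a message would contain more than $c$ records, its nominations are cancelled.

An agent may also have one of four roles.

- A **drain** adds the travelling records it holds to its registers and keeps its stock at zero.
- A **pump** adds one unit to its stock at the end of each epoch and releases the records scheduled for that epoch.
- A **source** keeps its stock at a prescribed level. In each iteration, for each neighbor and coordinate, it nominates an independent $\mathrm{Poisson}(\varphi/n)$ number of fresh copies of its register. Copies that do not move are discarded.
- A **tap** acts at the end of each epoch if $h_u>0$. It takes each travelling record it holds with probability $1/h_u$ and removes one unit of stock.

### 2.3 Hub Averaging

Each agent draws an independent uniform $U_i\in[0,1]$. The level-$j$ hubs are
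$$S_j=\{1\}\cup\{i:U_i\le2^{-j}\},$$
so $S_0$ contains all agents. We use four routines. Records still travelling when a routine ends are discarded.

**Rinse$(j)$.** The agents of $S_j$ are drains. Repeat $\Lambda$ times: set all other stocks to $2H_j$ and run $\lceil8H_ja_j/q\rceil$ epochs.

**Collect$(j)$.** Start from zero stocks, with drains $S_j$. The agents of $S_{j-1}\setminus S_j$ are pumps for $\lceil n/\varphi\rceil$ epochs. Each empties its registers into $n$ records and schedules them in independent uniformly chosen epochs. Finish with Rinse$(j)$.

**Distribute$(j)$.** The agents of $S_j$ are sources with stock $H_j$, and all other stocks start at zero. Run $\lceil4H_ja_j/q\rceil$ epochs. Then make $S_{j-1}\setminus S_j$ taps for $\lceil\Lambda n/\varphi\rceil$ further epochs. A tap overwrites its register with any copy it takes.

**Scatter.** This routine is used only under Assumption 2 below, with $B=1$ and top level $J$. Put
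$$a=a_J,\quad\theta=\frac1{144q},\quad M=\frac{16}{\theta^2},\quad m=\Big\lceil\max\Big\{\frac{Mn}\varphi,\frac{H_Ja}q\Big\}\Big\rceil,\quad H=\Big\lceil\frac{17mq}a\Big\rceil.$$
Every hub in $S_J$ empties each register into $M$ equal records.

1. Starting from zero stocks, the hubs are pumps for $m$ epochs. Records are scheduled in independent uniformly chosen epochs.
2. Each record independently joins one of $\lceil108Mnq/(ac)\rceil$ groups, uniformly at random. One group at a time, the records take $\lceil2\Lambda/\Delta\rceil$ independent random-walk steps with transition matrices $(I+W_t)/2$.
3. Set all stocks to $H$. The hubs are taps for $m$ epochs and add the records they take to their registers.
4. The hubs become drains. Run $\lceil4Ha/q\rceil$ epochs and finish with Rinse$(J)$.

> **Algorithm 1 (Hub Averaging).**
>
> 1. Run Collect$(1),\dots,$ Collect$(J)$.
> 2. In *spectral mode* only, run Scatter $\Lambda$ times.
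> 3. Run Distribute$(J),\dots,$ Distribute$(1)$.
>
> In *exact mode*, $J=\lceil\log_2N\rceil$ and $S_J$ is replaced by $\{1\}$.
>
> In *spectral mode*, $J$ is the least positive integer with $8^J\ge1/(d\delta\Delta)$. If $\Lambda2^J\ge N$, use exact mode instead.

The key observation is that a drain ends with only $n$ registers, however many records it receives. Each level therefore roughly halves the amount of data, without any control over where individual records go.

### 2.4 HUB-SGD

> **Algorithm 2 (HUB-SGD).** Set $x_i^0=x^0$. For $r=0,\dots,R-1$:
>
> 1. Agent $i$ computes the mean $g_i^r$ of $b$ stochastic gradients at $x_i^r$.
> 2. Run Algorithm 1, with fresh randomness, on $z_i^r=x_i^r-g_i^r/L$. Let $x_i^{r+1}$ be the output of agent $i$.

If Algorithm 1 takes $T$ iterations, the total is $K=R(b+T)$.

## 3 Convergence result

### 3.1 Main assumptions

**Assumption 1 (Network).** The graphs $G_t$ are undirected and have maximum degree at most $d<N$. Any $B$ consecutive graphs have a connected union. The sequence is *oblivious*: it is fixed independently of the algorithm's randomness.

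**Assumption 2 (Spectral gap).** For each $t$ there is a nonnegative, symmetric, doubly stochastic matrix $W_t$, supported on the edges of $G_t$ and the diagonal, with $1-\lambda_2(W_t)\ge\Delta\in(0,1]$. Each agent knows its current row.

Assumption 2 makes every $G_t$ connected, so we then take $B=1$.

**Assumption 3 (Objectives and oracle).** Each $f_i$ is $L$-smooth, and $f^\star=\inf f>-\infty$. Given the query points, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

We write $F=f(x^0)-f^\star$ and $\varsigma_0^2=\frac1N\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$.

### 3.2 Averaging result

Let $\bar z$ be the mean of the inputs and $\hat z_i$ the output of agent $i$. A scheme is *$\xi$-accurate* if, for all inputs,
$$\mathbb E\sum_i\|\hat z_i-\bar z\|^2\le\xi^2\sum_i\|z_i-\bar z\|^2.\tag{2}$$

**Theorem 1 (Additive averaging time).** Suppose Assumption 1 holds, and let $\xi\in(0,1/2]$. Put $\Lambda=\lceil C\log(NnB/(\Delta\xi))\rceil$, where $C$ is a sufficiently large absolute constant and $\Delta$ is read as $1$ in part (a). Suppose $\Lambda\le c\le n$. Below, $\widetilde O$ hides a fixed power of $\Lambda$.

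**(a)** In exact mode, Algorithm 1 is $\xi$-accurate, and with probability at least $1-\xi$ all agents output exactly $\bar z$. It takes
$$T=\widetilde O\Big(\frac{dB}\delta+dB^2N^2\Big)\tag{3}$$
iterations.

**(b)** If Assumption 2 also holds, spectral mode is $\xi$-accurate and takes
$$T=\widetilde O\Big(\frac d\delta+\frac1\Delta+\frac{d^{1/3}}{(\delta\Delta)^{2/3}}\Big)\le\widetilde O\Big(\frac d\delta+\frac1{\Delta^2}\Big)\tag{4}$$
iterations.

Theorem 1 is proved in Appendix C.

**Remark 1 (Communication saved).** Let $d=O(1)$. The gossip bound amounts to $\widetilde O(n/\Delta)$ numbers per agent, with or without splitting into blocks. Algorithm 1 sends $O(cT)$ numbers. At $\delta=\sqrt\Delta$ it retains the iteration bound $\widetilde O(1/\Delta)$ and sends $\widetilde O(n/\sqrt\Delta)$ numbers. For $\delta\le\Delta^2$ it sends only $\widetilde O(n)$.

Call a scheme *linear* if its transmitted real numbers and outputs are affine in the inputs, while all coefficients and discrete fields are independent of the inputs. They may be random. Algorithm 1 is linear.

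**Proposition 1 (Limits).** Let $\xi\le1/(2N^2)$.

**(a)** There is a sequence satisfying Assumption 1, with degrees at most two, on which every $\xi$-accurate linear scheme needs $T\ge B\max\{1/(4\delta),N-1\}$.

**(b)** There are compressors satisfying $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ such that every $\xi$-accurate scheme communicating only through them needs $T\ge(N-1)/(2\delta)$ on the fixed path.

Thus, for bounded degree and $\delta\le1/(BN^2)$, bound (3) is worst-case optimal among linear schemes up to logarithms.

### 3.3 General nonconvex result

Given $R$ and a tolerance $\eta>0$, choose
$$b=1+\Big\lfloor\frac{\sigma^2}{N\eta^2}\Big\rfloor,\qquad\xi=\frac{\min\{1,\eta/A\}}{12R},\qquad A=\sigma+\varsigma_0+\sqrt{LF}.\tag{5}$$

**Theorem 2 (Nonconvex convergence).** Suppose Assumption 3 holds and $0<\varepsilon^2\le LF$. Use (5) with $\eta=\varepsilon/3$ and $R=\lceil8LF/\varepsilon^2\rceil$. Suppose either part of Theorem 1 applies for this $\xi$, with averaging time $T$. Then
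$$\frac1{RN}\sum_{r<R}\sum_i\mathbb E\|\nabla f(x_i^r)\|^2\le\varepsilon^2,\qquad K=O\Big(\frac{LF\sigma^2}{N\varepsilon^4}+\frac{LF}{\varepsilon^2}\,T\Big).$$

The proof is in Appendix D. Heterogeneity enters only through $\varsigma_0$, inside logarithms.

**Remark 2 (Transient time).** For $\sigma>0$, the first term dominates once $\varepsilon^2\le\sigma^2/(NT)$. The transient time is therefore $O(NT^2LF/\sigma^2)$.

### 3.4 PŁ condition result

**Assumption 4 (PŁ condition).** For some $0<\mu\le L$ and all $x$, we have $2\mu(f(x)-f^\star)\le\|\nabla f(x)\|^2$.

**Theorem 3 (PŁ convergence).** Suppose Assumptions 3 and 4 hold and $0<\varepsilon\le F$. Use (5) with $\eta^2=\mu\varepsilon/5$ and $R=\lceil(L/\mu)\ln(4F/\varepsilon)\rceil$. Suppose either part of Theorem 1 applies for this $\xi$. Then
$$\frac1N\sum_i\mathbb E f(x_i^R)-f^\star\le\varepsilon,\qquad K=O\Big(\Big(\frac{L\sigma^2}{\mu^2N\varepsilon}+\frac L\mu T\Big)\ln\frac{4F}\varepsilon\Big).$$

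The proof is in Appendix E. For $\sigma>0$, the transient time is $\widetilde O(TL/\mu)$.

**Table 1.** Transient times, omitting logarithms and fixed problem constants. The first two rows are as reported in [1]. The last two assume bounded degree, an oblivious sequence and $c\ge\Lambda$.

| Method | Graphs | Messages | Nonconvex | PŁ |
|---|---|---|---|---|
| MoTEF [3] | fixed | any contractive | $N^3\delta^{-4}\Delta^{-10}$ | $N\delta^{-2}\Delta^{-5}$ |
| CED-EF [1] | fixed | any contractive | $N^3\delta^{-4}\Delta^{-4}$ | $N\delta^{-2}\Delta^{-2}$ |
| Algorithm 2 with blockwise gossip | varying, gap $\Delta$ | sparse | $N\delta^{-2}\Delta^{-2}$ | $\delta^{-1}\Delta^{-1}$ |
| **HUB-SGD** | varying, gap $\Delta$ | sparse | $N(\delta^{-2}+\Delta^{-2}+(\delta\Delta)^{-4/3})$ | $\delta^{-1}+\Delta^{-1}+(\delta\Delta)^{-2/3}$ |
| **HUB-SGD** | jointly connected | sparse | $NB^2(\delta^{-1}+BN^2)^2$ | $B(\delta^{-1}+BN^2)$ |

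The gain from the second row to the third comes from standard mini-batching and accurate averaging. Our improvement is the one over the third row.

**Remark 3 (What remains open).** We do not obtain $\widetilde O(\delta^{-1}+\Delta^{-1})$ throughout. For bounded degree and $\Delta^2<\delta<\sqrt\Delta$, bound (4) can exceed it by a factor of up to $\Delta^{-1/3}$. We also do not treat directed graphs or graphs that react to the choice of hubs. The constants and logarithmic factors are large, and we make no claim about performance on small networks.

## Appendix A. Convergence analysis preliminaries

We use two standard Chernoff bounds. If $X$ is Poisson or a sum of independent Bernoulli variables, then
$$\mathbb P(X\ge r)\le2^{-r}\quad(r\ge6\,\mathbb EX),\qquad\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.\tag{6}$$

**Lemma 1 (Cells).** For an integer $1\le a\le N-1$, the edges of a tree on $N$ vertices can be partitioned into subtrees, each with between $a$ and $3a$ edges.

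*Proof.* Root the tree. While more than $3a$ edges remain, choose a deepest vertex with at least $a$ edges below it. Each branch at that vertex, including the edge to the child, has at most $a$ edges. Some union of branches therefore has between $a$ and $2a$ edges. Remove it. What remains is a tree with more than $a$ edges. The final remainder is the last subtree. ∎

For each window, fix a spanning tree of the union graph. Apply Lemma 1 with $a=a_j$ and call the subtrees *level-$j$ cells*. Cells are used only in the analysis. By obliviousness, they are independent of the hubs.

Call the hubs *good* if both of the following hold.

- **(G1)** In every window of the run and for every $1\le j\le J$, each level-$j$ cell contains at least one vertex of $S_j$ and at most $q$ vertices of $S_{j-1}$.
- **(G2)** If Scatter is used, $|S_J|\ge N/(8a_J)$.

**Lemma 2 (Good hubs).** The hubs are good with probability at least $1-(2NTJ+1)2^{-\Lambda}$.

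*Proof.* If $a_j=N-1$, the only cell contains agent 1. This covers the top level in exact mode. Otherwise a cell misses $S_j$ with probability at most $(1-2^{-j})^{\Lambda2^j}\le e^{-\Lambda}$.

A cell has at most $4\Lambda2^j$ vertices. Apart from agent 1, its expected number of vertices in $S_{j-1}$ is thus at most $8\Lambda$. By (6), the total exceeds $q$ with probability at most $2^{-48\Lambda}$. There are at most $NTJ$ cells.

When Scatter is used, $a_J=\Lambda2^J$. If $N2^{-J}\le8\Lambda$, then (G2) follows from $1\in S_J$. Otherwise (6) gives $|S_J|\ge N2^{-J}/2$ except with probability $e^{-\Lambda}$. ∎

## Appendix B. Intermediate lemmas

### B.1 The stock process

Given the hubs, the stocks evolve deterministically.

**Lemma 3 (Stock bounds).** Fix a level $j$ and write $a=a_j$. Run the transport rule with drains and pumps only, where a pump may skip any epoch. Suppose every level-$j$ cell contains at most $q$ pumps. Then, after $k$ epochs:

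**(i)** If every cell contains a drain and all initial stocks are at most $h^0$, then
$$\max_uh_u\le\Big(h^0-\frac{kq}{4a}\Big)_++H_j.$$

**(ii)** If there are no drains and all initial stocks are zero, then $\max_uh_u\le16kq/a+H_j$.

Stocks remain nonnegative, and their maximum can increase only when pumps act.

*Proof.* A sender has stock at least $2d$ and loses at most $d$. A receiver is at least $2d$ below the maximum and gains at most $d$. This proves the last assertion.

Put
$$\gamma=\frac1{18(a+q)dB},\qquad g=e^\gamma-1\in[\gamma,2\gamma],\qquad\beta=\gamma dB,\qquad\Psi=\sum_ue^{\gamma h_u}.$$

*One iteration.* At each agent, count departures first and arrivals second. Each unit leaving $u$ lowers $\Psi$ by at least $ge^{\gamma(h_u-d)}$. Each unit entering $v$ raises it by at most $ge^{\gamma(h_v+d)}$. Resetting drains only lowers it. A unit moves from $u$ to $v$ exactly when $h_u-d\ge h_v+d$, so $\Psi$ decreases by at least
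$$g\sum_{(u,v)}\big(e^{\gamma(h_u-d)}-e^{\gamma(h_v+d)}\big)_+,\tag{7}$$
where the sum is over ordered pairs of neighbors.

*One window.* Let $y_u=e^{\gamma h_u}$ at the start of the window. Let $y_{\mathcal C}^+$ and $y_{\mathcal C}^-$ be its maximum and minimum over a cell $\mathcal C$.

Each edge of $\mathcal C$ appears during the window, by which time every stock has changed by at most $d(B-1)$. For either orientation $(u,v)$, its contribution to (7) is therefore at least
$$g(e^{-\beta}y_u-e^\beta y_v)\ge g(y_u-y_v-3\beta y_{\mathcal C}^+).$$
Sum this along the path in $\mathcal C$ from a maximizer to a minimizer. The path has at most $3a$ edges, and $9a\beta\le1/2$. Cells are edge-disjoint and all terms of (7) are nonnegative. Hence the window lowers $\Psi$ by at least
$$g\sum_{\mathcal C}\big(y_{\mathcal C}^+/2-y_{\mathcal C}^-\big).$$

*One epoch.* Before the pumps act, each $e^{\gamma h_u}$ changes by a factor of at most $e^{8q\beta}<2$. A pump $u$ therefore raises $\Psi$ by at most $2g$ times the average of $y_u$ over the $8q$ windows. In each window, the sum of $y_u$ over pumps is at most $q\sum_{\mathcal C}y_{\mathcal C}^+$. Writing $\Psi$ and $\Psi'$ for the values before and after the epoch, we obtain
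$$\Psi'\le\Psi-\frac g4\sum_{\rm windows}\sum_{\mathcal C}y_{\mathcal C}^++g\sum_{\rm windows}\sum_{\mathcal C}y_{\mathcal C}^-.\tag{8}$$

*Part (i).* Here $y_{\mathcal C}^-=1$, and each window has at most $N/a$ cells. The cells cover all vertices and have at most $4a$ vertices each, so
$$\sum_{\mathcal C}y_{\mathcal C}^+\ge\frac1{4a}\sum_uy_u\ge\frac\Psi{8a}.$$
Thus (8) gives
$$\Psi'-32N\le\Big(1-\frac{gq}{4a}\Big)(\Psi-32N),$$
where $gq/(4a)<1$. After $k$ epochs,
$$\Psi\le32N+Ne^{\gamma(h^0-kq/(4a))}.$$
Take logarithms and use $H_j\ge\gamma^{-1}\ln(33N)$.

*Part (ii).* Root the spanning tree and assign each edge to its child endpoint. This assigns at least $a$ vertices to each cell, and no vertex is assigned twice. Since the potential is nonincreasing before the pumps act,
$$\sum_{\mathcal C}y_{\mathcal C}^-\le\frac1a\sum_uy_u\le\frac\Psi a.$$
Now (8) gives $\Psi'\le(1+8gq/a)\Psi\le e^{16\gamma q/a}\Psi$. Initially $\Psi=N$, and taking logarithms finishes the proof. ∎

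**Reflection.** If $h$ follows the transport rule, so does $H-h$ for any constant $H$. Sources at level $H$ become drains, and taps become pumps. Lemma 3 therefore also gives lower bounds on stocks.

### B.2 The records

From now on, condition on good hubs. We analyze an *ideal run* with three modifications:

- Messages have no size limit.
- Records left after a rinse are delivered to agent 1.
- After step 2 of Scatter, the positions of the records are exactly independent and uniform.

Within each routine, the records then move independently. Appendix C bounds the probability that the real and ideal runs differ.

For a family of records, let $\nu_u$ be the expected number travelling at $u$. The family has *density at most $\rho$* if $\nu_u\le\rho h_u$ at every non-source agent. It has *density exactly $\rho$* if equality holds there.

**Lemma 4 (Density).** Both properties are preserved by transport, drains and taps. They are also preserved by pumps and sources that supply $\rho$ records per unit in expectation. At density exactly $\rho$, each unit removed by a tap yields $\rho$ records in expectation.

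If all records together have density at most $\varphi$, a given message exceeds $c$ records with probability at most $2^{-c}$.

*Proof.* If $u$ sends $o_u$ units, transport gives
$$\nu_u'=\nu_u\Big(1-\frac{o_u}{h_u}\Big)+\sum_{v\to u}\frac{\nu_v}{h_v},$$
where the first term is $\nu_u$ if $o_u=0$. This is at most $\rho h_u'$, with equality in the exact case. A tap replaces $(\nu_u,h_u)$ by $(\nu_u(1-1/h_u),h_u-1)$ and takes $\nu_u/h_u$ records in expectation. The assertions about drains, pumps and sources follow from their definitions.

The expected number of nominations at an agent is at most $d\varphi=c/6$. Apply (6). ∎

**Lemma 5 (Collect and Distribute).** Both routines keep the density at most $\varphi$ and take $\widetilde O(dB/\delta+dB^24^j)$ iterations. The expected number of records left after Collect$(j)$ is at most $\varphi NH_j2^{-\Lambda}$. In Distribute$(j)$, a given tap misses a given coordinate with probability at most $e^{-\Lambda}$.

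*Proof.* In Collect, a pump releases at most $\varphi$ records per unit in expectation. By (G1) and Lemma 3(i), stocks stay at most $H_j$ while the pumps run.

Each repetition of Rinse raises the non-drain stocks from at most $H_j$ to $2H_j$, which halves the density bound. By Lemma 3(i), the following epochs bring all stocks back to at most $H_j$. After $\Lambda$ repetitions the density is at most $\varphi2^{-\Lambda}$, and the total stock is at most $NH_j$.

In Distribute, apply Lemma 3(i) to $H_j-h$. Before the taps open, its maximum does not increase. After they open, the positive part in Lemma 3(i) vanishes. Hence $H_j-h\le H_j$ throughout, and every tap can remove a unit in every scheduled epoch.

Non-source stocks start at zero, so the copies of each coordinate have density exactly $\varphi/n$. By Poisson thinning, the number taken by a given tap is Poisson with mean at least $\Lambda$.

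The time bounds follow from $n/\varphi=6d/\delta$, $a_j=\widetilde O(2^j)$ and $H_j=\widetilde O(dB2^j)$. ∎

**Lemma 6 (Scatter).** In the ideal run, given the past, Scatter sends its records to independent hubs with a common distribution $\pi$, where
$$\pi_u\ge\theta/|S_J|\qquad(u\in S_J).$$
Each message exceeds $c$ records with probability at most $2^{-c}$. The expected number of records left after the rinse is at most $\varphi NH_J2^{-\Lambda}$. The routine takes
$$\widetilde O\Big(\frac d\delta+d4^J+\frac1\Delta+\frac1{\delta\Delta2^J}\Big)$$
iterations.

*Proof.* *Step 1.* The density is $Mn/m\le\varphi$. Since $mq/a\ge H_J\ge1$, Lemma 3(ii) bounds all stocks by
$$16mq/a+H_J\le H\le18mq/a.$$
Each agent therefore holds at most $18Mnq/a$ records in expectation. Counting the total stock also gives $m|S_J|\le NH$.

*Step 2.* Each group initially has at most $c/6$ records per agent in expectation. Doubly stochastic transitions preserve this bound, so (6) controls the message size.

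*Step 3.* The process $H-h$ starts at zero and has pumps $S_J$. By Lemma 3(ii) it never exceeds $H$, so all scheduled removals take place.

Each record starts at a uniform position, so on its own it has density exactly $1/(NH)$. The total density is $Mn|S_J|/(NH)\le Mn/m\le\varphi$. By Lemma 4 and (G2), a given hub takes a given record with probability
$$\frac m{NH}\ge\frac a{18qN}\ge\frac\theta{|S_J|}.$$

*Step 4.* By Lemma 3(i), the stocks fall from at most $H$ to at most $H_J$. The rinse then acts as in Lemma 5.

In steps 3 and 4, all records have the same initial distribution and transition probabilities, and they move independently. Their destinations are thus independent and identically distributed.

Steps 1, 3 and 4 take $\widetilde O(m)=\widetilde O(d/\delta+d4^J)$ iterations. Step 2 takes $\widetilde O((1+1/(\delta2^J))/\Delta)$. ∎

## Appendix C. Averaging proofs

### C.1 Proof of Theorem 1

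**Running time.** Summing Lemma 5 over $j\le\lceil\log_2N\rceil$ gives (3).

In spectral mode, Lemmas 5 and 6 give the time bound of Lemma 6, up to logarithms. That bound also covers the fallback to exact mode, since then $N\le\Lambda2^J$. Our choice of $J$ gives
$$d4^J+\frac1{\delta\Delta2^J}=O\Big(d+\frac{d^{1/3}}{(\delta\Delta)^{2/3}}\Big).$$
Finally,
$$\frac{d^{1/3}}{(\delta\Delta)^{2/3}}=\Big(\frac d\delta\Big)^{2/3}\Big(\frac1{d\Delta^2}\Big)^{1/3}\le\frac d\delta+\frac1{\Delta^2}.$$
This proves (4).

**Failure probability.** Each matrix $(I+W_t)/2$ contracts zero-sum vectors by a factor $1-\Delta/2$ in Euclidean norm. After step 2 of Scatter, the position of a record is therefore within total variation distance $\sqrt Ne^{-\Lambda}$ of uniform, whatever its starting point. Couple the real and ideal runs accordingly.

Let $\mathcal E$ be the event that all of the following hold:

- The hubs are good and these couplings succeed.
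- No message overflows and no rinse leaves a record.
- Every tap in Distribute receives every coordinate.
- In every Scatter, each hub receives at least $\theta M/2$ records of each coordinate.

For the last condition, Lemma 6 gives a mean of at least $\theta M$. By (6), each instance fails with probability at most $e^{-\theta M/8}\le e^{-\Lambda}$. Lemmas 2 and 4–6, together with $c\ge\Lambda$, bound the other failures. A union bound gives
$$\mathbb P(\mathcal E^c)\le\operatorname{poly}(N,n,B,\Delta^{-1},\Lambda)\,2^{-\Lambda}\le\frac{\xi^2}{2N}$$
for $C$ sufficiently large. The two runs agree on $\mathcal E$, and this event does not depend on the inputs.

**Accuracy on $\mathcal E$.** Collect preserves the sum of all pairs in each coordinate. In exact mode, agent 1 thus obtains $(N\bar z_\ell,N)$ for every $\ell$, and Distribute copies these pairs to everyone.

For spectral mode, fix a coordinate $\ell$ and put $V=\sum_i(z_{i,\ell}-\bar z_\ell)^2$. For a hub $u$ with register $(s_u,w_u)$, define
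$$e_u=s_u-\bar z_\ell w_u,\qquad\Phi=\sum_{u\in S_J}e_u^2.$$
After collection, $\sum_ue_u=0$, $w_u\ge1$ and $\Phi\le NV$.

One Scatter splits the values $e_u$ into pieces $\epsilon_p$ with $\sum_p\epsilon_p=0$ and $\sum_p\epsilon_p^2=\Phi/M$. By Lemma 6, in the ideal run,
$$\mathbb E[\Phi'\mid\text{past}]=\sum_p\epsilon_p^2+\|\pi\|^2\sum_{p\ne p'}\epsilon_p\epsilon_{p'}=(1-\|\pi\|^2)\frac\Phi M.$$
On $\mathcal E$, each Scatter leaves the smallest weight at least $\theta/2$ times its previous value. After $\Lambda$ calls,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{u\in S_J}\Big|\frac{s_u}{w_u}-\bar z_\ell\Big|^2\Big]\le\Big(\frac4{\theta^2M}\Big)^\Lambda NV=4^{-\Lambda}NV.$$
On $\mathcal E$, every agent outputs one of these ratios.

**Accuracy off $\mathcal E$.** Every pair created by the algorithm is a nonnegative combination of the initial pairs. Each output coordinate is thus a convex combination of input coordinates, and its squared error is at most $V$.

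Summed over agents, the expected squared error in coordinate $\ell$ is at most
$$\big(N^24^{-\Lambda}+N\,\mathbb P(\mathcal E^c)\big)V\le\xi^2V.$$
Summing over $\ell$ proves (2). ∎

### C.2 Proof of Proposition 1

Take independent standard Gaussian inputs. By (2), the mean squared error of agent 1 must be at most $\xi^2n(N-1)<n/(2N^2)$.

(a) Use the path $1,2,\dots,N$ at every $B$-th iteration and the empty graph otherwise. If $T<B(N-1)$, the output of agent 1 is independent of $z_N$. Its error is then at least $n/N^2$.

If $T<B/(4\delta)$, agent 1 receives fewer than $n/2$ real numbers. Condition on $z_1$ and on the scheme's randomness. The output then lies in an affine subspace of dimension at most $n/2$, while $\bar z$ has covariance $(N-1)N^{-2}I$. The error is at least $n(N-1)/(2N^2)$. Both cases are contradictions.

(b) In each iteration, let one common coin make all compressors the identity with probability $\delta$ and zero otherwise. These compressors are $\delta$-contractive. If $T<(N-1)/(2\delta)$, Markov's inequality shows that, with probability at least $1/2$, fewer than $N-1$ iterations deliver anything. On that event the output of agent 1 is independent of $z_N$. Its error is therefore at least $n/(2N^2)$. ∎

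## Appendix D. Nonconvex proof

This appendix and the next use only property (2) of the averaging routine. Put $u^0=x^0$ and
$$u^{r+1}=\frac1N\sum_iz_i^r,\qquad g^r=L(u^r-u^{r+1}),\qquad v^2=\max_{r\le R}\frac1N\sum_i\mathbb E\|x_i^r-u^r\|^2.$$
Smoothness, bounded variance and (2) make $v$ finite.

**Lemma 7 (Inexact descent).** Under (5), we have $Lv\le\eta/2$ and, for $r<R$,
$$\mathbb Ef(u^{r+1})\le\mathbb Ef(u^r)-\frac1{2L}\mathbb E\|\nabla f(u^r)\|^2+\frac{\eta^2}L.\tag{9}$$

*Proof.* The error $g^r-\nabla f(u^r)$ equals
$$\frac1N\sum_i\big[L(u^r-x_i^r)+\nabla f_i(x_i^r)-\nabla f_i(u^r)\big]$$
plus conditionally centered noise of variance at most $\sigma^2/(Nb)$. Its second moment is thus at most
$$\omega^2\triangleq4L^2v^2+\frac{\sigma^2}{Nb}.$$
Smoothness gives
$$f(u^{r+1})\le f(u^r)-\frac1{2L}\|\nabla f(u^r)\|^2+\frac1{2L}\|g^r-\nabla f(u^r)\|^2.\tag{10}$$
Summing, we get $\sum_{r<R}\mathbb E\|\nabla f(u^r)\|^2\le2LF+R\omega^2$, and hence $\sum_{r<R}\mathbb E\|g^r\|^2\le4LF+4R\omega^2$. By Cauchy–Schwarz,
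$$L\big(\mathbb E\|u^r-x^0\|^2\big)^{1/2}\le2\sqrt{RLF}+2R(2Lv+\sigma).$$

The mean minimizes the sum of squared deviations. We may therefore replace $\bar z$ on the right of (2) by $u^r-\nabla f(x^0)/L$. Decompose $g_i^r-\nabla f(x^0)$ into the sampling noise and the three differences
$$\nabla f_i(x_i^r)-\nabla f_i(u^r),\qquad\nabla f_i(u^r)-\nabla f_i(x^0),\qquad\nabla f_i(x^0)-\nabla f(x^0).$$
Minkowski's inequality then yields
$$Lv\le\xi\big(2Lv+\sigma+\varsigma_0+2\sqrt{RLF}+2R(2Lv+\sigma)\big)\le6R\xi Lv+3R\xi A.$$
By (5), $Lv\le6R\xi A\le\eta/2$. Thus $\omega^2\le2\eta^2$, and (10) gives (9). ∎

*Proof of Theorem 2.* Summing (9) gives
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(u^r)\|^2\le\frac{2LF}R+2\eta^2.$$
Also $\|\nabla f(x_i^r)\|^2\le2\|\nabla f(u^r)\|^2+2L^2\|x_i^r-u^r\|^2$. The quantity in the theorem is therefore at most $4LF/R+9\eta^2/2\le\varepsilon^2$. The iteration count follows from $K=R(b+T)$. ∎

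## Appendix E. PŁ convergence proof

Assumption 4 and (9) give
$$\mathbb Ef(u^R)-f^\star\le e^{-\mu R/L}F+\eta^2/\mu.$$
Smoothness implies $\|\nabla f(u)\|^2\le2L(f(u)-f^\star)$, and hence
$$f(x)-f^\star\le2(f(u)-f^\star)+L\|x-u\|^2.$$
Apply this with $x=x_i^R$ and $u=u^R$. Since $Lv^2\le\eta^2/(4\mu)$,
$$\frac1N\sum_i\mathbb Ef(x_i^R)-f^\star\le2e^{-\mu R/L}F+\frac{9\eta^2}{4\mu}\le\varepsilon.$$
Together with $K=R(b+T)$, this proves Theorem 3. ∎

## References

[1] S. Alghunaim and K. Yuan, "CED-EF: Compressed exact diffusion with error feedback for multi-agent learning," arXiv:2608.23013, 2026.

[2] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[3] R. Islamov, Y. Gao, and S. U. Stich, "Towards faster decentralized stochastic optimization with communication compression," arXiv:2405.20114, 2024.

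[4] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907, 2026.

[5] P. Patarasuk and X. Yuan, "Bandwidth optimal all-reduce algorithms for clusters of workstations," *J. Parallel Distrib. Comput.*, 2009.

[6] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[8] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.

[9] X. Huang and K. Yuan, "Optimal complexity in non-convex decentralized learning over time-varying networks," preprint, 2022.

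[10] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," *PODC*, 2011.

[11] W. Aiello, B. Awerbuch, B. Maggs, and S. Rao, "Approximate load balancing on dynamic and asynchronous networks," *STOC*, 1993.

[12] B. Ghosh et al., "Tight analyses of two local load balancing algorithms," *SIAM J. Comput.*, 1999.

[13] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," *STOC*, 1994.

[14] B. Awerbuch, A. Brinkmann, and C. Scheideler, "Anycasting in adversarial systems: Routing and admission control," *ICALP*, 2003.

[15] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[16] J.-Y. Chen and G. Pandurangan, "Almost-optimal gossip-based aggregate computation," *SIAM J. Comput.*, 2012.

[17] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

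[18] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," *NeurIPS*, 2022.
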